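# Training a Linear Transformer Block: Gradient Flow Can Lose a Square Root in the In-Context Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A *linear Transformer block* (LTB) can represent a nearly Bayes optimal in-context learner for linear regression with a shared signal, namely one gradient step from a learned initialization (GD-β). Zhang, Wu and Bartlett proved that gradient flow finds this learner in a reduced parameterization, and left open what happens when the block itself is trained. We show that their guarantee does not extend.

We construct problems with dimension $d$, context length $M$ and bounded signal-to-noise ratio on which the best LTB has excess risk $O(\sigma^2d/M)$, while gradient flow on its six weight matrices stays at $\Omega(\sigma^2\sqrt{d/M})$ forever. For large labels, this happens with probability $1-O(e^{-\Omega(d)})$ under Gaussian initialization. For a dominant shared signal, it happens from an identity initialization that provably succeeds once the shared signal is removed. We also prove a matching upper bound on the risk of every non-degenerate second-order stationary point, on every problem instance.

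## 1 Introduction

*In-context learning* (ICL) is the ability of a pre-trained model to solve a new task from examples in its prompt. Linear regression is the standard setting for studying it (Garg et al., 2022). With a centered Gaussian task prior, the theory has two complementary parts. The best single layer of linear self-attention performs one preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024), and gradient flow from a suitable initialization learns that step (Zhang, Frei and Bartlett, 2024).

Zhang, Wu and Bartlett (2024), henceforth ZWB, extended the first part to priors with a non-zero mean $\beta^*$, which models a signal shared across tasks. Attention alone then incurs an approximation error. Adding a linear multi-layer perceptron (MLP) removes it: the optimal LTB is a GD-β estimator, and it is nearly Bayes optimal when the signal-to-noise ratio is bounded.

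For the second part, ZWB proved global convergence of gradient flow on the two parameters of GD-β. They left the optimization of the LTB's own weights open.

**Our contributions.** We answer this question negatively and quantify the loss. Our examples have isotropic features, a spiked prior and optimal excess risk at most $3\sigma^2d/M$.

- With independent Gaussian weights and labels of scale $\sigma\ge CM^{1/4}$, gradient flow has excess risk at least $\frac{\sigma^2}{8}\sqrt{(d-1)/M}$ at all times, except with probability exponentially small in $d$. Initializing the output projection at zero does not help.
- The shared signal can itself cause the failure. One natural initialization reaches the global optimum when $\beta^*=0$, but obeys the same lower bound when $\|\beta^*\|^2\ge CM\sigma^2$. This is the regime in which ZWB show a substantial benefit from the MLP.
- The square root is the right exponent. On any instance, every second-order stationary point of the risk, in its effective parameters, has excess risk $O(\sqrt{\tau\mathcal E^*})$. Here $\mathcal E^*$ is the optimal excess risk and $\tau$ is the label variance left after removing the shared signal.

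**Paper organization.** Section 2 reviews related work and Section 3 sets up the problem. Section 4 states the lower bounds and Section 5 the matching upper bound. Section 6 discusses limitations. All proofs are in the appendices.

**Notation.** We write $e_j$ for coordinate vectors, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Constants denoted by $C$ may change from line to line.

## 2 Related Works

**Training linear attention.** Von Oswald et al. (2023) constructed attention weights that perform a gradient step. Zhang, Frei and Bartlett (2024) proved convergence to such weights when the values initially read only labels and the keys read only features. Y. Zhang et al. (2025) keep this restriction and analyze separate key and query matrices. They find temporary plateaus at which the model regresses on a few principal components. Lu et al. (2025) also restrict the values to labels. We leave every block free to move, and the blocks omitted in these analyses are what keep the risk permanently suboptimal.

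**Non-zero prior means.** ZWB is the closest work, and we use its model unchanged. Xie et al. (2025) study multi-head attention with a non-zero mean and propose a trainable initial guess for the query label. They identify a stationary point and prove non-convexity, but do not determine where training ends.

**Tools.** We use the conservation laws of factored models (Arora et al., 2018; Du et al., 2018), Łojasiewicz's (1963) approach to bounding path length, and saddle avoidance (Lee et al., 2019). Appendix C uses the standard reduction of a stiff flow to a manifold (Katzenberger, 1991). The scale-free gradient norm in Appendix B is familiar from the compactness condition of Cerami (1978).

## 3 Preliminaries

**A linear Transformer block.** The token matrix $E$ has columns $z_i=(x_i,y_i)\in\mathbb R^{d+1}$ for $i\le M$, followed by the query $(x,0)$. The LTB outputs
$$
f_w(E)=\Big[W_2^\top W_1\Big(E+W_P^\top W_V\,\widehat\Sigma\,W_K^\top W_QE\Big)\Big]_{d+1,M+1},
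\qquad \widehat\Sigma=\frac1M\sum_{i=1}^Mz_iz_i^\top .
$$
All six matrices have $d+1$ columns. The pairs $(W_K,W_Q)$, $(W_P,W_V)$ and $(W_1,W_2)$ have $d_k$, $d_v$ and $d_f$ rows, each at least $d+1$. The vector $w$ collects all their entries. Put
$$
m=W_1^\top W_2e_{d+1},\qquad p=W_Pm,\qquad \gamma=m_{1:d},\qquad v=W_V^\top p,
$$
and let $V$ consist of the first $d$ columns of $W_K^\top W_Q$. Then $f_w(E)=\gamma^\top x+v^\top\widehat\Sigma Vx$. We call $(\gamma,v,V)$ the *effective parameters*.

**Assumption 3.1 (Tasks with a shared signal).** The task is $\beta=\beta^*+\theta$ with $\theta\sim\mathcal N(0,\Psi)$. Given $\beta$, the pairs $(x_i,y_i)$ and $(x,y)$ are independent, with $x\sim\mathcal N(0,H)$ and $y\mid x\sim\mathcal N(\beta^\top x,\sigma^2)$, and likewise for $(x_i,y_i)$. We assume $\tau:=\operatorname{tr}(H\Psi)+\sigma^2>0$.

**ICL risk and training.** The excess risk is $\mathcal E(w)=\mathbb E(f_w(E)-y)^2-\sigma^2$, and $\mathcal E^*=\min_w\mathcal E(w)$. We train by gradient flow, $\dot w=-\nabla\mathcal E(w)$. The flow exists for all time because $\|w(t)-w(0)\|^2\le t\,\mathcal E(w(0))$.

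**Two routes to a gradient step.** Take $H=I$. Let $\tilde y_i=y_i-\beta^{*\top}x_i$ and
$$
\widehat H=\frac1M\sum_i x_ix_i^\top,\qquad \hat g=\frac1M\sum_i\tilde y_ix_i,\qquad \hat\tau=\frac1M\sum_i\tilde y_i^2 .
$$
Express the attention weights in the coordinates $(x_i,\tilde y_i)$:
$$
\binom{b}{c}=Uv,\qquad \binom{A}{u^\top}=UV,\qquad U=\begin{pmatrix}I&\beta^*\\0&1\end{pmatrix}.
$$
Here $b,u\in\mathbb R^d$, $c\in\mathbb R$ and $A\in\mathbb R^{d\times d}$. Expanding the prediction gives
$$
f_w(E)=\big\langle \gamma+A^\top\widehat Hb+c\hat\tau u+S^\top\hat g,\;x\big\rangle,\qquad S=cA+bu^\top. \tag{3.1}
$$

The matrix $S$ is the stepsize of an in-context gradient step, and it has two sources. The term $cA$ passes labels through the values and can have full rank. The term $bu^\top$ passes labels through the keys and has rank at most one. We measure the two routes by
$$
\eta=|c|\,\|A\|_F,\qquad \xi=\|b\|\,\|u\|.
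$$
Finally, define
$$
\Omega=\Psi+\frac{\Psi+\tau I}{M},\quad \Gamma=\Omega^{-1}\Psi,\quad
\nu=\Big(2+\frac4M\Big)\|\Psi\|_F^2+\frac{2\tau^2}{M},\quad
\kappa=\frac{2\|\Psi\|}{\sqrt{M\nu}}\le\sqrt{\frac2M}.
$$
The next lemma reorganizes the risk computation of ZWB.

**Lemma 3.2 (Risk decomposition).** *If $H=I$, then*
$$
\mathcal E=G(S)+\mathbb E\|\gamma-\beta^*+A^\top\widehat Hb+c\hat\tau u\|^2
=G(S)+\|\gamma-\beta^*+A^\top b+c\tau u\|^2+Q,
$$
*where*
$$
G(S)=\|\Psi^{1/2}(S-I)\|_F^2+\tfrac1M\operatorname{tr}\big(S^\top(\Psi+\tau I)S\big)=\mathcal E^*+\|\Omega^{1/2}(S-\Gamma)\|_F^2,
$$
$$
\begin{aligned}
Q&=\tfrac1M\big(\|b\|^2\|A\|_F^2+\|A^\top b\|^2+4c\,b^\top\Psi Au\big)+\nu c^2\|u\|^2\\
&\ge(1-\kappa)\big(\tfrac1M\|b\|^2\|A\|_F^2+\nu c^2\|u\|^2\big).
\end{aligned}
$$

The optimal GD-β estimator corresponds to $b=u=0$, $cA=\Gamma$ and $\gamma=\beta^*$.

## 4 Gradient Flow Can Fail to Find GD-β

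**The hard instances.** For $d\ge2$, $M>\max\{d,4096\}$, a scale $s>0$ and any $\beta^*$, take
$$
H=I,\qquad \sigma=s,\qquad \Psi=s^2\operatorname{diag}(1,\psi,\dots,\psi),\qquad \psi=\frac1{8\sqrt{(d-1)M}}. \tag{4.1}
$$
Since $\operatorname{tr}(H\Psi)\le\frac98\sigma^2$, these instances satisfy the condition under which ZWB prove near Bayes optimality. Moreover,
$$
\mathcal E^*\le G(I)\le 3\sigma^2d/M .
$$
Write $L=\mathcal E/\sigma^2$ and $\ell=(d-1)\psi=\frac18\sqrt{(d-1)/M}$, and define
$$
\mathcal T=\Big\{w:\ \xi>\eta,\ \ L(w)<\ell+\frac1{16\sqrt M}\Big\}.
$$

**Lemma 4.1 (A trap).** *The set $\mathcal T$ is open and non-empty, and $L\ge\ell$ on it. No continuous path with non-increasing risk leaves $\mathcal T$.*

We call a gradient flow *trapped* if it reaches $\mathcal T$. By monotonicity, a trapped flow satisfies
$$
\mathcal E(w(t))\ \ge\ \frac{\sigma^2}{8}\sqrt{\frac{d-1}{M}}\qquad\text{for all }t\ge0, \tag{4.2}
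$$
and its limiting excess risk is at most $3/2$ times this bound.

The existence of a bad region says little about training, since the region might almost never be visited. Our main results show that standard initializations lead into it.

**Theorem 4.2 (Random initialization).** *Call an initialization bad if, for every $\beta^*$, there is a constant $C$ such that gradient flow from it is trapped on every instance (4.1) with*
$$
M\ge C\qquad\text{and}\qquad\sigma\ge CM^{1/4}.
$$

- *Let $d_k,d_v,d_f\le4(d+1)$, and draw all weights independently from $\mathcal N(0,1/d)$. The initialization is bad with probability at least $1-C_0e^{-d/C_0}$, where $C_0$ is universal.*
- *For every $d\ge2$ and all widths, the initialization with $W_P=0$ is bad for almost every choice of the other five matrices.*

The proof is in Appendix C. The instance need not be adapted to the realized weights. By Fatou's lemma, along any fixed sequence of instances with $M\to\infty$ and $\sigma/M^{1/4}\to\infty$, the lower limit of the trapping probability is at least $1-C_0e^{-d/C_0}$.

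The mechanism is visible in (3.1). For large labels, the term $c\hat\tau u$ dominates the initial risk. The flow can remove it by cancelling either the scalar $c$ or the $d$-dimensional vector $u$, and cancelling the scalar takes much less movement. This closes the full-rank route, so the block learns through the rank-one route instead.

A natural remedy is to start with label-reading values and zero attention scores. This works for centered priors, but a shared signal defeats it.

**Theorem 4.3 (Failure caused by the shared signal).** *Let $d_k=d_v=d_f=d+1$ and initialize*
$$
W_1=W_2=W_P=W_V=I,\qquad W_K=\alpha I,\qquad W_Q=0 .
$$

- *If $\beta^*=0$ and $H=I$, then $\mathcal E(w(t))\to\mathcal E^*$ for every $\alpha>0$, $M$, $\Psi$ and $\sigma$.*
- *Fix $d\ge2$ and $\beta^*$ with $\beta_1^*\ne0$. For every sufficiently small $\alpha>0$, there is a constant $C$ such that the flow is trapped on every instance (4.1) with*
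$$
M\ge C\qquad\text{and}\qquad\|\beta^*\|^2\ge CM\sigma^2 .
$$
*The same holds with almost any $(W_1,W_2,W_P,W_V)$ in place of the identities.*

The proof is in Appendix D. When the shared signal dominates, a raw label is almost a linear function of the features. A value that reads the raw label therefore has $b=c\beta^*\ne0$. The flow suppresses the fluctuations of $A^\top\widehat Hb$ by keeping $A$ near zero, which again closes the full-rank route.

**Proof technique.** The trap has depth only of order $M^{-1/2}$. We must therefore follow the flow almost to convergence, while all six factors move and the MLP weights serve both the skip connection and the attention output.

Multiplicative perturbations of the factors give lower bounds on $\|w\|\,\|\nabla L\|$ whose leading constants do not depend on $\|w\|$. These bound the growth of $\log\|w\|$ by the decrease of the risk. The resulting capture lemma (Appendix B) says that any fixed amount of progress along the rank-one route commits the flow to the trap.

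**Comparison with prior works.** On the same instances, gradient flow on the GD-β parameters converges to the optimum from every initialization (ZWB, Theorem 6.3). The loss in (4.2) therefore comes from the parameterization.

The convergence analyses for centered priors in Section 2 start with $b=u=0$. With a shared signal, $b=0$ means $v\propto(-\beta^*,1)$. Choosing such a non-zero $v$ requires knowing the signal that training is supposed to learn.

## 5 The Square Root Is Tight

We now ask whether another instance could hold the block at a stationary point with much larger risk. Call a point *second-order stationary* if the gradient vanishes there and the Hessian is positive semi-definite. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H^{1/2}\Psi H^{1/2}$.

**Theorem 5.1 (Matching upper bound).** *There is a universal constant $C$ such that, under Assumption 3.1, every second-order stationary point of $\mathcal E$ in the effective parameters satisfies the following.*

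- *Its excess risk is at most $C\sqrt{\tau\mathcal E^*}$.*
- *It is globally optimal unless $\sum_{j\ge2}\lambda_j^2\le C\tau^2/M$.*

*For almost every initialization, the same conclusions hold for the limit of gradient flow on $w$, provided that the limit exists and is non-degenerate, meaning that $p\ne0$ and $\operatorname{rank}W_K=d+1$ there.*

The proof is in Appendix E. For a bounded signal-to-noise ratio, the first bound is $O(\sigma^2\sqrt{d/M})$, which matches (4.2) in both $d$ and $M$. The second explains the form of (4.1): a prior with such a suboptimal point must be within $O(\tau/\sqrt M)$ of rank one in Frobenius norm.

## 6 Concluding Remarks

An LTB can represent a learner with excess risk $O(\sigma^2d/M)$, but gradient flow from the initializations above cannot guarantee better than order $\sigma^2\sqrt{d/M}$, even with unlimited tasks and time. Three questions remain.

**Intermediate scales.** The trap exists at every scale $s$, so any initialization law with full support is trapped with positive probability. Our stronger conclusions need large labels or a dominant shared signal. We do not determine the trapping probability at $s=1$.

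**Unconditional convergence.** The lower bounds assume nothing about convergence. The upper bound for gradient flow assumes a non-degenerate limit, and we have not ruled out degenerate or unbounded trajectories.

**Other architectures and optimizers.** We treat one head and plain gradient flow. Several heads, normalization or adaptive stepsizes may change which route opens first.

## Appendix A. Proofs of Lemmas 3.2 and 4.1

**Proof of Lemma 3.2.** By (3.1), $\mathcal E$ is the expected squared norm of
$$
(S^\top\hat g-\theta)+(\gamma-\beta^*+A^\top\widehat Hb+c\hat\tau u).
$$
Changing the signs of $\theta$ and all $\tilde y_i$ preserves the distribution. The first summand is odd under this change and the second is even, so they are orthogonal.

Gaussian fourth moments give $\mathbb E\hat g\hat g^\top=\Omega$ and $\mathbb E\hat g\theta^\top=\Psi$. The first summand thus contributes $\operatorname{tr}(S^\top\Omega S)-2\langle S,\Psi\rangle+\operatorname{tr}\Psi=G(S)$. They also give
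$$
\mathbb E\|A^\top(\widehat H-I)b\|^2=\frac{\|b\|^2\|A\|_F^2+\|A^\top b\|^2}{M},\qquad \mathbb E\,\hat\tau(\widehat H-I)=\frac{2\Psi}{M},
$$
$$
\operatorname{Var}\hat\tau=\operatorname{Var}\|\theta\|^2+\tfrac2M\,\mathbb E(\|\theta\|^2+\sigma^2)^2=\nu .
$$
So the second summand has variance $Q$. The cross term of $Q$ is at most $2\kappa\,(\|b\|\|A\|_F/\sqrt M)(\sqrt\nu|c|\|u\|)$ in absolute value, which proves the inequality.

Finally, $G$ is minimized at $\Gamma$. The choice $b=u=0$, $cA=\Gamma$, $\gamma=\beta^*$ makes the second summand vanish, so $G(\Gamma)=\mathcal E^*$. ∎

**Normalization.** Whenever we work with (4.1) in Appendices A–D, the symbols $\Psi,\Omega,\tau,\hat\tau,\nu,G$ refer to the instance with $s=1$. For general $s$,
$$
L=G(S)+P,\qquad P=\mathbb E\|s^{-1}F_0+sF_1\|^2,\qquad F_0=\gamma-\beta^*+A^\top\widehat Hb,\qquad F_1=c\hat\tau u. \tag{A.1}
$$
Since $\kappa\le1/4$ and $\nu\ge2$, Lemma 3.2 gives $P\ge\frac34\big(\|b\|^2\|A\|_F^2/(Ms^2)+2s^2c^2\|u\|^2\big)$. Hence
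$$
\|b\|\|A\|_F\le s\sqrt{2MP},\qquad |c|\|u\|\le\sqrt P/s,\qquad P\ge2\xi\eta/\sqrt M. \tag{A.2}
$$
Also $(1-S_{11})^2\le L$, so
$$
\xi+\eta\ge S_{11}\ge1-\sqrt L. \tag{A.3}
$$
The gradient flows of $L$ and $\mathcal E$ differ only by a rescaling of time.

**Proof of Lemma 4.1.** Openness is clear. At $b=u=e_1$, $c=0$, $A=0$, $\gamma=\beta^*$, we have $L\le\ell+4/M$. This point lies in $\mathcal T$ because $M>4096$.

For arbitrary $w$, let $\Pi$ be an orthogonal projection of rank $d-1$ with $\Pi u=0$. Then
$$
G(S)\ge\psi\|(cA-I)\Pi\|_F^2\ge\ell-2\psi\sqrt{d-1}\,\eta=\ell-\frac{\eta}{4\sqrt M}.
$$
With (A.2), this gives
$$
L\ge\ell+\frac{2\eta(\xi-1/8)}{\sqrt M}.
$$
Suppose $L<\ell+1/(16\sqrt M)$ and $\xi\ge\eta$. Then $L\le1/4$, so (A.3) gives $\xi\ge1/4$ and hence $L\ge\ell$. If $\xi=\eta$, the last display gives $L\ge\ell+1/(16\sqrt M)$, a contradiction. A path from $\mathcal T$ with non-increasing risk therefore never reaches $\xi=\eta$. ∎

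## Appendix B. The Capture Lemma

**Lemma B.1 (Capture).** *Fix $d$, the widths, $\beta^*$, $\delta\in(0,1)$ and $B_0,\alpha>0$. The following holds for all sufficiently small $\varepsilon>0$. Consider (4.1) with $M\ge\varepsilon^{-2}$, and assume one of:*

- **(L)** *$s^2\ge\sqrt M/\varepsilon$;*
- **(S)** *$s\le\varepsilon/\sqrt M$, $d_k=d+1$, and $W_KW_K^\top\succeq\alpha^2I$ along the flow.*

*If at some time $\|w\|\le B_0$, $L\le1-\delta$ and $\xi>\eta$, then the flow is trapped.*

**Proof.** Start the clock at that time. Steps 1–4 concern any time up to which $\|w\|\le B$, where $B$ is chosen in Step 5.

Constants $C\ge1$ depend only on $d$, the widths, $\beta^*$ and $\delta$. Constants $K\ge1$ may also depend on $\alpha$ and $B$. Neither depends on $M$, $s$ or $\varepsilon$. We choose $\varepsilon$ last, so each product $K\varepsilon$ is as small as needed. Note that $\psi\le\varepsilon$ and $M^{-1/2}\le C\psi$. Put
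$$
\Theta=\|w\|\,\|\nabla L\|,\qquad r=\|b_1u-e_1\|,\qquad b'=b-b_1e_1 .
$$

**Step 1: the rank-one route stays dominant.** By (A.3), $\xi+\eta\ge S_{11}\ge\delta/2$. By (A.2), in either case,
$$
\xi\eta=(\|b\|\|A\|_F)(|c|\|u\|)\le K\varepsilon .
$$
So $\xi=\eta$ is impossible, and $\xi>\eta$ persists. Consequently $\eta\le K\varepsilon$ and $b_1u_1\ge\delta/3$. It follows that $|b_1|,|u_1|,\|m\|\ge1/K$ and $\|w\|\ge1/C$.

**Step 2: construct test velocities.** In Steps 2–4, a dot denotes differentiation along a chosen velocity of $(\gamma,b,c,A,u)$, with unspecified components zero. Say that a velocity has *cost* $h$ if it is induced by a weight velocity of norm at most $h\|w\|$. Along it, $|\dot L|\le h\Theta$. The following velocities are available.

1. $(\dot b,\dot c)=\Xi(b,c)$ has cost $C\|\Xi\|$, by taking $\dot W_V=W_V(U^{-1}\Xi U)^\top$. In particular, any $\dot c$ has cost $K|\dot c|$.
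2. $(\dot A,\dot u)=(A\Xi,\Xi^\top u)$ has cost $\|\Xi\|$, by multiplying the first $d$ columns of $W_Q$ on the right by $\Xi$.
3. Any $\dot\gamma$ has cost $K\|\dot\gamma\|$. Take $\Xi=(\dot\gamma,0)m^\top/\|m\|^2$, $\dot W_1=W_1\Xi^\top$ and $\dot W_P=-W_P\Xi$. Then $\dot m=(\dot\gamma,0)$ and $\dot p=0$.
4. In case (S), any $\dot A$ has cost $K\|\dot A\|_F$, by moving $W_Q$.

Choose a unit vector $n$ with $b_1\langle n,b_1u-e_1\rangle=|b_1|r$. The *first test velocity* is item 2 with $\Xi=un^\top/\|u\|$. The *second test velocity* is $\dot b=b'$.

In case (S), we add to each the component $\dot\gamma=-(\dot A^\top b+A^\top\dot b)$, which costs $K\|A\|_F\le K\varepsilon$. In both cases, each test velocity has cost $C$.

For later use, $\dot G=-2\langle R,\dot S\rangle$, where
$$
R=\Psi-\Omega S,\qquad \|R+e_1(b_1u-e_1)^\top\|_F\le K(\eta+\psi). \tag{B.1}
$$

**Step 3: the remaining terms are small.** Suppose $\Theta\le1$. We claim that, along either test velocity,
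$$
P+\eta+|\dot P|\le K\varepsilon(\Theta+r+\psi). \tag{B.2}
$$

*Case (L).* By (A.2), $|c|\le K\sqrt P/s$. Along $\dot c=c$, we have $\dot P\ge2P-K\sqrt P/s$, while $|\dot G|$ and $|\dot L|$ are at most $K|c|$. Thus $\sqrt P\le K/s$, and $|c|,\eta\le K/s^2$.

Along a test velocity, $s^{-1}\dot F_0+s\dot F_1$ has $L^2$ norm at most $K/s+Ks|c|\le K/s$. So the left side of (B.2) is at most $K/s^2\le K\varepsilon\psi$.

*Case (S).* By (A.2) and $\|\mathbb E(F_0+s^2F_1)\|\le s\sqrt P$,
$$
\eta+\|A\|_F+\|\gamma-\beta^*\|\le K\varepsilon\sqrt P .
$$
The velocity $(\dot\gamma,\dot A)=(\gamma-\beta^*,A)$ therefore has cost $K\varepsilon\sqrt P$. Along it $\dot F_0=F_0$, so $\dot P\ge2P-Ks\sqrt P$. By (B.1), $|\dot G|\le K\varepsilon\sqrt P(r+\eta+\psi)$. Using $s\le C\varepsilon\psi$ and absorbing the term with $\eta$, we get
$$
\sqrt P\le K\varepsilon(\Theta+r+\psi). \tag{B.3}
$$
Along a test velocity, $\dot F_0=\dot A^\top(\widehat H-I)b+A^\top(\widehat H-I)\dot b$. Its $L^2$ norm is at most $K\|A\|_F/\sqrt M\le Ks$. Hence $|\dot P|\le K\sqrt P$, and (B.2) follows.

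**Step 4: two gradient inequalities.** Still suppose $\Theta\le1$. Along the first test velocity, $\dot S=\|u\|bn^\top+cA\Xi$. By (B.1),
$$
\dot G\ge2|b_1|\|u\|r-K(\eta+\psi)\ge\tfrac{2\delta}{3}r-K(\eta+\psi).
$$
Combine this with $\dot G\le C\Theta+|\dot P|$ and (B.2) to obtain
$$
r\le C\Theta+K\psi .
$$
The right sides of (B.2) and (B.3) are therefore at most $K\varepsilon(\Theta+\psi)$. In both cases we also obtain $P\le\Theta^2+K\psi$.

Along the second test velocity, $\dot S=b'u^\top$. The last $d-1$ diagonal entries of $\Omega$ lie in $[\psi,C\psi]$, and $|\langle b',u\rangle|\le Kr$. Hence
$$
\dot G\ge2\psi\|b'\|^2\|u\|^2-K\psi(r+\eta).
$$
Using $\dot G\le C\Theta+|\dot P|$ again gives $\psi\|b'\|^2\|u\|^2\le C\Theta+K\varepsilon\psi$.

Expanding the first formula for $G$ gives
$$
G(S)\le(r+\eta)^2+\ell+\psi\|b'\|^2\|u\|^2+K\psi(r+\eta)+K/M .
$$
Bound the third term first by $K\psi$, and then by the estimate just proved. This yields, respectively,
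$$
L\le C\Theta^2+K\psi,\qquad L-\ell\le C\Theta+K\varepsilon\psi . \tag{B.4}
$$
Both inequalities also hold when $\Theta>1$, since $L\le1$.

**Step 5: bound the weights and reach the trap.** Along the gradient flow of $L$,
$$
\frac{d}{dt}\log\|w\|\le\frac{\|\nabla L\|}{\|w\|}=-\frac1\Theta\frac{dL}{dt}. \tag{B.5}
$$
Fix the constant $C$ in (B.4), which does not depend on $B$, and write $K(B)$ for the other constant. Set
$$
B_1=2B_0e^{2\sqrt{2C}},\qquad K_1=K(B_1),\qquad B_2=B_1(4K_1)^{2C}.
$$
Take $\varepsilon$ small enough for Steps 1–4 at both radii, and so that $K(B_2)\varepsilon\le1/4$.

While $L\ge2K_1\psi$ and $\|w\|\le B_1$, (B.4) gives $\Theta\ge\sqrt{L/(2C)}$. Integrating (B.5) gives $\|w\|\le B_1/2$, so the norm bound is never reached. The gradient is bounded below on this stage, so $L\le2K_1\psi$ after a finite time.

Next, while $L-\ell\ge1/(16\sqrt M)\ge\psi/2$ and $\|w\|\le B_2$, (B.4) gives $\Theta\ge(L-\ell)/(2C)$. By (B.5), $\log\|w\|$ increases by at most $2C\log(4K_1)$, so $\|w\|\le B_2/2$. This stage also ends in finite time. At its end, $L<\ell+1/(16\sqrt M)$, and $\xi>\eta$ by Step 1. ∎

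## Appendix C. Proof of Theorem 4.2

We use Theorem 2 in the arXiv version of Lee et al. (2019). For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set.

Apply this to the time-one map of a smooth gradient flow, made complete by multiplying the vector field by a positive function. It follows that almost no trajectory converges to a *strict saddle*, meaning a critical point with a direction of negative curvature.

**Step 1: the limiting flow.** Put $\phi=c\|u\|$ and $\zeta=s^2\,\mathbb E\hat\tau^2\ge s^2$. By (A.1), $L=\zeta\phi^2+g_{M,s}$, where
$$
g_{M,s}=G(S)+2\,\mathbb E\langle F_0,F_1\rangle+s^{-2}\,\mathbb E\|F_0\|^2 .
$$
As $M,s\to\infty$, this polynomial in $w$ converges coefficientwise to a polynomial $g$. On $\{c=0\}$,
$$
g=\|v_1u-e_1\|^2=1-2v_1u_1+v_1^2\|u\|^2 .
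$$

Let $\mathcal O=\{u\ne0,\ \nabla\phi\ne0\}$ and $\mathcal M=\{w\in\mathcal O:c=0\}$. Let $\mathcal U$ be the union of the integral curves of $\nabla\phi/\|\nabla\phi\|^2$ in $\mathcal O$ that meet $\mathcal M$. Since $\phi$ increases at unit speed along these curves, the curve through $w\in\mathcal U$ meets $\mathcal M$ at a single point $\pi(w)$.

The map $(\phi,\pi)$ is a diffeomorphism from the open set $\mathcal U$ onto an open subset of $\mathbb R\times\mathcal M$. Moreover $D\pi\,\nabla\phi=0$, so on $\mathcal M$ the map $D\pi$ is the orthogonal projection onto the tangent space.

For $w(0)\in\mathcal U$, let $\bar w$ be the gradient flow of $g|_{\mathcal M}$ from $\pi(w(0))$. None of $\mathcal U$, $\pi$ and $\bar w$ depends on $\beta^*$.

*Claim: if $g(\bar w(T))<1$ for some $T>0$, then $w(0)$ is bad.*

Take a compact neighborhood in $\mathcal U$ of the union of two arcs: the integral curve from $w(0)$ to $\pi(w(0))$, and $\bar w([0,T])$. While the gradient flow of $L$ stays there,
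$$
\frac{d\phi}{dt}=-2\zeta\|\nabla\phi\|^2\phi+O(1),\qquad
\frac{d\pi}{dt}=-D\pi\,\nabla g_{M,s}=-\nabla_{\mathcal M}\,g(\pi)+O(|\phi|)+o(1).
$$
The first equation gives $\phi(t)=a(t)\phi(0)+O(1/\zeta)$ with $0\le a(t)\le e^{-\zeta t/C}$. Grönwall's inequality applied to the second gives $\pi(w(t))-\bar w(t)\to0$ uniformly.

Thus the flow is close to the first arc for $t\le\zeta^{-1/2}$ and to the second afterwards, so it stays in the neighborhood up to time $T$. We conclude that $w(T)\to\bar w(T)$, $\zeta\phi(T)^2\to0$ and $L(w(T))\to g(\bar w(T))<1$.

At time $T$ we also have $\eta\to0$, so (A.3) gives $\xi>\eta$ for large $M$ and $s$. Lemma B.1(L) applies with $B_0$ and $\delta$ independent of $M$ and $s$, which proves the claim.

**Step 2: Gaussian initialization.** Constants in this step are universal. Let $k=W_Ke_{d+1}$. Standard Gaussian norm bounds, applied to one factor at a time, show that with probability $1-Ce^{-d/C}$ all six operator norms are at most $C$ and $\|p\|,\|k\|,\|u\|\ge1/2$.

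On this event, $p,k,u,v$ are $C$-Lipschitz on the unit ball around $w(0)$. Hence $\|p\|,\|k\|,\|u\|\ge1/4$ on a ball $\mathcal B$ of universal radius around $w(0)$.

Given $p$ and $k$, the variables $c,v_1,u_1$ are centered Gaussians with variance $\|p\|^2/d$ or $\|k\|^2/d$. For a small universal $\epsilon_0$, we may therefore also assume $|c|,|v_1|,|u_1|\le\epsilon_0$. The total failure probability is at most $C_0e^{-d/C_0}$.

Differentiating in the last column of $W_V$ gives $\|\nabla\phi\|\ge\|p\|\|u\|\ge1/16$ on $\mathcal B$. Hence $w(0)\in\mathcal U$, $\|\pi(w(0))-w(0)\|\le C\epsilon_0$ and $g(\bar w(0))\le1+C\epsilon_0^2$.

Changes in the first column of $W_V$ are tangent to $\mathcal M$. Therefore
$$
\|\nabla_{\mathcal M}\,g\|^2\ge4\|p\|^2\big(v_1\|u\|^2-u_1\big)^2=4\|p\|^2\big(\|u\|^2(g-1)+u_1^2\big). \tag{C.1}
$$
While $g\ge1$ and $\bar w\in\mathcal B$, this gives $\|\nabla_{\mathcal M}g\|\ge\sqrt{g-1}/8$. The path length is then at most $16\sqrt{g(\bar w(0))-1}\le C\epsilon_0$, so $\bar w$ stays inside $\mathcal B$.

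Consequently, either $g$ drops below $1$, or $\bar w$ converges to a critical point with $g\ge1$. In the second case, (C.1) forces $u_1=v_1=0$ at the limit. Since $p,k\ne0$, the first columns of $W_V$ and $W_Q$ vary $v_1$ and $u_1$ independently within $\mathcal M$. The term $-2v_1u_1$ then makes the limit a strict saddle.

The corresponding starting points form a null subset of $\mathcal M$, and its preimage under $\pi$ is null by Fubini's theorem. The claim now proves the first statement.

**Step 3: zero output projection.** For almost every choice of the other matrices, $m\ne0$, $u_1\ne0$, and the first and last columns of $W_V$ are linearly independent. With $W_P=0$, we then have $w(0)\in\mathcal M$ and $g=1$.

Choose $a$ orthogonal to the last column of $W_V$ but not to the first. Moving $W_P$ along $am^\top$ keeps $c=0$ and changes $v_1$. Since $\partial g/\partial v_1=-2u_1\ne0$, the point is not critical on $\mathcal M$. So $g$ immediately drops below $1$, and the claim applies. ∎

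## Appendix D. Proof of Theorem 4.3

The risk depends on $W_K$ and $W_Q$ only through $W_K^\top W_Q$, so $W_KW_K^\top-W_QW_Q^\top$ is conserved. Thus, at all times,
$$
W_KW_K^\top\succeq\alpha^2I,\qquad \|\nabla_w\mathcal E\|\ge\alpha\|\nabla_V\mathcal E\|_F. \tag{D.1}
$$

### D.1 Without a shared signal

Consider weights for which $W_1,W_2,W_P,W_V$ all equal $\operatorname{diag}(I_d,a)$, while $W_K$ and $W_Q$ are block diagonal with last entries $\alpha$ and $0$. There $\gamma=b=u=0$ and $c=a^4$. By Lemma 3.2, the derivatives of $\mathcal E$ in $\gamma,b,u$ vanish. The chain rule then shows that this set is invariant, with $\dot a=-a^3\partial_c\mathcal E$.

Since $c\,\partial_c\mathcal E=\langle A,\nabla_A\mathcal E\rangle$, the quantity $a^2-\|W_Q\|_F^2=1$ is conserved. Hence $c\ge1$, and (D.1) gives
$$
\|\nabla\mathcal E\|^2\ge4\alpha^2\|\Omega(S-\Gamma)\|_F^2\ge4\alpha^2\lambda_{\min}(\Omega)(\mathcal E-\mathcal E^*).
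$$
So $\mathcal E\to\mathcal E^*$ exponentially fast. ∎

### D.2 With a dominant shared signal

Constants $C$ depend only on $d$, $\beta^*$ and the initial $(W_1,W_2,W_P,W_V)$. We first choose $\alpha$ small, then $\varepsilon\le\alpha^2$ small, and assume $M\ge\varepsilon^{-2}$ and $s\le\varepsilon/\sqrt M$. Put
$$
\mu=\gamma-\beta^*+A^\top b,\qquad N=\mathbb E\|F_0\|^2=\|\mu\|^2+\frac{\|b\|^2\|A\|_F^2+\|A^\top b\|^2}{M}.
$$
By (A.1), $\mathcal E-N$ is $s^2$ times a polynomial with bounded coefficients.

**Step 1: a reference flow.** Consider gradient flow on $\|\mu\|^2$ from the same initialization, but with $\alpha=0$. Only $q=W_2e_{d+1}$ and the matrix $\bar W_1$ of the first $d$ columns of $W_1$ move. The matrix $\bar W_1\bar W_1^\top-qq^\top$ is conserved.

For the identity initialization, and for almost every other, there is a unit vector $n$ with $\bar W_1(0)^\top n=0$ and $\langle n,q(0)\rangle\ne0$. Conservation gives $|\langle n,q(t)\rangle|\ge|\langle n,q(0)\rangle|$. The gradient has norm at least $2\|q\|\|\mu\|$, so the flow has finite length. It converges to a point $w^\dagger$ with $\gamma=\beta^*$ and $q\ne0$.

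At this point $b_1\ne0$. For the identity initialization, taking $n=e_{d+1}$ gives $m_{d+1}\ge1$, and $b=(1+m_{d+1})\beta^*$. In general, the limit $m\ne0$ does not depend on $W_P,W_V$, so
$$
b_1=\langle W_V(e_1+\beta_1^*e_{d+1}),\,W_Pm\rangle
$$
is non-zero for almost every choice of them.

Fix a ball $\mathcal B$ of radius $\rho$ around $w^\dagger$ on which
$$
|b_1|\ge1/C,\qquad\|m\|\ge1/C,\qquad\|S\|_F\le1/4,\qquad(D\mu)(D\mu)^\top\succeq I/C .
$$

**Step 2: the MLP learns the shared signal.** Fix a small $\epsilon_1>0$. By continuous dependence, there is a time $T$ at which the true flow is within $\epsilon_1$ of $w^\dagger$, for all small $\alpha$ and $\varepsilon$. Inside $\mathcal B$,
$$
\frac{d\mu}{dt}=-2(D\mu)(D\mu)^\top\mu+O(1/M),\qquad \|\nabla_w\mathcal E\|+\|\nabla_V\mathcal E\|_F\le C(\|\mu\|+1/M).
$$
After a further time $C\log M$, we have $\|\mu\|\le C/M$. The path length of this stage is at most $C\epsilon_1+C(\log M)/M$, so we can keep the flow within $\rho/4$ of $w^\dagger$.

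Up to this time, $\int\|\nabla_V\mathcal E\|_F\,dt\le C$. Grönwall's inequality gives $\|W_K\|_F+\|W_Q\|_F\le C\alpha$. Hence $\|A\|_F\le C\alpha^2$ and $N\le C\alpha^4/M$.

**Step 3: the full-rank route closes.** In $\mathcal B$ we have $\|A\|_F+\|\gamma-\beta^*\|\le C\sqrt{MN}$. The velocity $(\dot\gamma,\dot A)=(\gamma-\beta^*,A)$ changes $N$ at rate $2N$. By (D.1) and the construction in Step 2 of Appendix B, it is induced by a weight velocity of norm at most $C\sqrt{MN}/\alpha$. Thus
$$
\|\nabla N\|\ge\frac{\alpha}{C}\sqrt{N/M}.
$$
As long as $\sqrt N\ge Cs^2\sqrt M/\alpha$ for a suitable $C$, we have $\|\nabla\mathcal E-\nabla N\|\le\frac12\|\nabla N\|$. Then $-dN/dt\ge\frac13\|\nabla N\|\,\|dw/dt\|$.

So this threshold is reached in finite time, after a path length of at most $C\sqrt{M\cdot\alpha^4/M}/\alpha=C\alpha\le\rho/4$. At that time $\|S\|_F\le C\alpha^2$ and
$$
\sqrt P\le\sqrt N/s+Cs\le C\varepsilon/\alpha\le C\alpha .
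$$
Since $G(0)=1+\ell$ and $\ell\le C\alpha^2$, we obtain $L\le1+C\alpha^2$.

**Step 4: the rank-one route opens.** From now on $P\le2$. While the flow is in $\mathcal B$,
$$
\frac{\partial L}{\partial u_1}=-2b_1(1-S_{11})+O(\psi+s)
$$
has absolute value at least $1/C$. By (D.1), $\|\nabla L\|\ge\alpha/C$.

The flow must therefore reach the boundary of $\mathcal B$, after travelling at least $\rho/2$. At that time,
$$
L\le1+C\alpha^2-\alpha\rho/C\le1-\delta,
$$
where $\delta>0$ is independent of $M$, $s$ and $\varepsilon$, provided $\alpha$ is small. By (A.2), $\eta\le C\varepsilon<\delta/4$, so (A.3) gives $\xi>\eta$. Lemma B.1(S) completes the proof. ∎

## Appendix E. Proof of Theorem 5.1

Whitening the features on the range of $H$ maps the effective parameters linearly onto those of a problem with $H=I$. This preserves second-order stationarity, so we assume $H=I$.

**Step 1: reductions.** Since $0\preceq\Gamma\preceq I$,
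$$
\tau\ge\mathcal E^*=\operatorname{tr}\big(\Gamma(\Omega-\Psi)\big)\ge\frac\tau M\|\Gamma\|_F^2 .
$$
For the first statement, it therefore suffices to prove
$$
\mathcal E-\mathcal E^*\le C\tau\|\Gamma\|_F/\sqrt M. \tag{E.1}
$$

For fixed $v$, the risk is convex in $(\gamma,V)$. Comparing a stationary point with $(\beta^*,0)$ gives $\mathcal E-\mathcal E^*\le\langle\Gamma,\Psi\rangle\le\tau\|\Gamma\|_F$. Together with $\|\Psi\|_F\le\tau$, this proves both statements if $\Psi=0$ or $M\le2\cdot10^6$. We may thus assume $\Psi\ne0$, $M>2\cdot10^6$ and $\kappa\le10^{-3}$.

Use $\gamma-\beta^*+A^\top b+c\tau u$ as a coordinate in place of $\gamma$. It vanishes at a stationary point, so it remains to study $G(S)+Q$.

If $b=0$ and $c\ne0$, convexity in $(\gamma,V)$ gives global optimality. If $b=0$ and $c=0$, perturbing $(c,A)$ by $h(t,\Psi)$ produces the second-order term $h^2(-2t\|\Psi\|_F^2+O(t^2))$. This is negative for small $t>0$, so that case cannot occur.

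We may therefore rescale $(v,V)$ so that $\|b\|=1$ and $\xi=\|u\|$. Put $R=\Psi-\Omega S$ and $Z=cA$. We will show that
$$
\|R\|_F\le9\sqrt{\nu/M},\qquad \eta=\|Z\|_F\le3/4. \tag{E.2}
$$

**Step 2: the case $c=0$.** Stationarity in $A,b,u$ gives $A=0$, $Ru=0$ and $R^\top b=0$. Hence $\Gamma u=\xi^2b$ and $\xi\le1$. Along $(c,A)=h(1,MR)$, the second-order change in risk is $h^2(\nu\xi^2-M\|R\|_F^2)$. It must be non-negative, which gives (E.2).

**Step 3: the case $c\ne0$.** Put $J=I+bb^\top$ and $\chi=c^2\sqrt{M\nu}$, so that $2c^2\lambda_1=\kappa\chi$. Stationarity in $A$, $u$ and $b$ reads
$$
R=\frac{JZ}{Mc^2}+\frac2M\Psi bu^\top, \tag{E.3}
$$
$$
R^\top b=\frac2MZ^\top\Psi b+\nu c^2u, \tag{E.4}
$$
$$
Ru=\frac{\eta^2b+ZZ^\top b}{Mc^2}+\frac2M\Psi Zu. \tag{E.5}
$$
Computing $b^\top Ru$ from (E.4) and (E.5) gives $\eta^2+\|Z^\top b\|^2=\chi^2\xi^2$. Thus $\eta\le\chi\xi$, and (E.3) gives $\|R\|_F\le(2+\kappa)\xi\sqrt{\nu/M}$.

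It now suffices to prove $\xi\le4$ and $\chi\xi\le3/4$, and we may assume $\xi>0$. Combining (E.3) and (E.4) gives
$$
Z^\top b=c^2Z^\top\Psi b+tu,\qquad t=\chi^2/2-c^2b^\top\Psi b. \tag{E.6}
$$

*Suppose $\chi\le1/5$.* Then $|t|\le1/50$. Apply $\Pi=I-bb^\top$ to (E.5), and substitute (E.6) and (E.3):
$$
(1-t)\,\Pi Ru=\frac1M\Pi\big(ZZ^\top\Psi b+2\Psi Zu-2t\xi^2\Psi b\big).
$$
Hence
$$
\|\Pi Ru\|\le\frac{\chi^2+2\chi+2|t|}{1-|t|}\cdot\frac{\lambda_1\xi^2}{M}\le\frac{\lambda_1\xi^2}{2M}.
$$
By (E.4), $b^\top Ru\ge(1-\kappa)\nu c^2\xi^2\ge0$. Since $\|\Omega^{-1}\|\le M/\lambda_1$, it follows that $b^\top\Omega^{-1}Ru\ge-\xi^2/2$. Using $\Gamma=S+\Omega^{-1}R$,
$$
\xi\ge b^\top\Gamma u\ge(1-\chi-\tfrac12)\,\xi^2 .
$$
So $\xi\le10/3$ and $\chi\xi\le2/3$.

*Suppose $\chi>1/5$.* Let $D=\big(J^{-1}+\Omega^{-1}/(Mc^2)\big)^{-1}$, so that $0\prec D\preceq2I$. Substituting (E.3) into $\Gamma=S+\Omega^{-1}R$ gives
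$$
JZ=D\big(\Gamma-bu^\top-\tfrac2M\Gamma bu^\top\big).
$$
Put $a=\|Db\|\in(0,2]$. Then $b^\top Db\ge a^2/2$, and therefore
$$
2b^\top Zu/\xi\le a-a^2\xi/2+4\xi/M .
$$
On the other hand, (E.6) gives
$$
2b^\top Zu/\xi\ge\chi^2\xi-\kappa\chi(\xi+\eta)\ge(1-6\kappa)\chi^2\xi .
$$
Together these yield $(0.99\chi^2+a^2/2)\,\xi\le a$. The arithmetic–geometric mean inequality gives $\chi\xi\le1/\sqrt{1.98}<3/4$, and hence $\xi<4$. This proves (E.2).

**Step 4: bound the risk and the spectrum.** Note that $\nu\le8\tau^2$. Stationarity under scaling of $(A,u)$ gives $Q=\langle S,R\rangle$. Hence
$$
\mathcal E-\mathcal E^*=\langle\Gamma-S,R\rangle+Q=\langle\Gamma,R\rangle ,
$$
and (E.2) implies (E.1).

For the second statement, let $Y\in\mathbb R^{d\times(d-1)}$ have orthonormal columns orthogonal to $u$. The definition of $R$ gives
$$
\Psi\big(I-\tfrac{M+1}{M}Z\big)Y=\big(R+\tfrac\tau MZ\big)Y .
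$$
By (E.2), all $d-1$ singular values of $(I-\frac{M+1}{M}Z)Y$ are at least $1/5$. The left side thus has Frobenius norm at least $\frac15(\sum_{j\ge2}\lambda_j^2)^{1/2}$. The right side has Frobenius norm at most $C\tau/\sqrt M$.

**Step 5: limits of gradient flow.** By the saddle avoidance theorem stated in Appendix C, for almost every initialization any limit of the flow is second-order stationary in $w$. If $p\ne0$ and $\operatorname{rank}W_K=d+1$, then $w\mapsto(\gamma,v,V)$ is a submersion there. Indeed, $W_V$ moves $v$ freely, $W_Q$ moves $V$ freely, and item 3 in Appendix B moves $\gamma$ alone. The limit is therefore second-order stationary in the effective parameters as well. ∎
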